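# A short proof of local convergence of relaxed averaged alternating reflections algorithms on phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval is a least squares problem on a torus, and the relaxed averaged alternating reflections (RAAR) algorithm is a standard way to solve it. The main theorem of Chen (arXiv:2101.11145) asserts a primal-dual inequality, and with it convergence of RAAR, near the local saddle attached to a strictly local minimizer. We derive both from one derivative and two elementary estimates, and we obtain a linear rate. For noisy data the printed theorem is false, as a two-dimensional example shows. We prove it at every minimizer where it is true, and we prove the convergence it was designed to give at every strictly local minimizer.

## 1. Introduction

Phase retrieval asks for an object $x_0\in\mathbb C^n$, given magnitudes $b\approx|A^*x_0|$, where $A^*\in\mathbb C^{N\times n}$ is isometric. Complete $A^*$ to a unitary matrix $[A^*,A_\perp^*]$. The least squares formulation is

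$$\min_{z\in\mathcal Z}\|A_\perp z\|^2,\qquad \mathcal Z:=\{z\in\mathbb C^N:|z|=b\}.\tag{1}$$

As in [1], all entries of $b$ are positive. We write $\odot$ for the componentwise product, $\langle x,y\rangle:=\Re(x^*y)$ for the inner product, and $[w]_{\mathcal Z}:=b\odot w/|w|$ for the projection onto $\mathcal Z$. For $\beta\in(0,1)$, Luke's RAAR algorithm [2] iterates the map

$$S(w):=\beta w+(1-2\beta)[w]_{\mathcal Z}+\beta A^*A\,(2[w]_{\mathcal Z}-w).\tag{2}$$

For noiseless data, local linear convergence under a spectral gap condition is due to Chen and Fannjiang [3] for $\beta=1$ and to Li and Zhou [4] for RAAR. Fannjiang and Zhang [5] study the Jacobian of a related splitting. For sets that do not intersect, Luke [6] and Luke and Martins [7] obtain local results under regularity assumptions from variational analysis. Merit function arguments [8, 9] treat nonconvex Douglas–Rachford splitting with a small step size, which here means small $\beta$.

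Chen [1] treats noisy data through a second-order condition at a minimizer $z_*$ of (1). He pairs $z_*$ with a multiplier $\lambda_*$ to form a local saddle. His main theorem [1, Theorem 4.5] asserts that inequality (6) below holds near this saddle for a suitable $\beta$. To conclude that the saddle attracts RAAR, he identifies RAAR with an alternating direction method of multipliers (ADMM), derives a descent estimate from the ADMM subproblems, and sums it along the iteration. The resulting rate is sublinear.

The goal of this work is a direct proof. We differentiate $[\,\cdot\,]_{\mathcal Z}$ once. The inequality then reduces to the one-line estimate (12), and linear convergence reduces to the Cauchy–Schwarz estimate (11). No Lagrangian, saddle theory or singular value analysis is needed, and no result of [1] is used. Linearizing the projection and extracting an orthogonality relation from the optimal global phase are ideas from [3, 4]. What we add is their use at noisy fixed points, through (11) and (12).

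The printed theorem cannot be proved without qualification, because the $\beta$ it promises need not exist (Example 4.1). Theorem 3.5 proves the printed statement whenever such a $\beta$ exists, and proves linear convergence for small $\beta$ even when it does not. For noiseless data, both conclusions hold for every $\beta\in(0,1)$. One might also read the printed theorem as a claim about *every* $\beta$ satisfying its Hessian condition. That claim is false too (Example 4.2), and Proposition 3.4 gives its corrected forms.

Section 2 sets up the fixed points and recalls the statement in [1]. Section 3 contains the whole proof. Section 4 gives the two examples.

## 2. RAAR algorithms

### 2.1. Critical points

Let $P:=A_\perp^*A_\perp$. A point $z_*=b\odot u\in\mathcal Z$ is a critical point of (1) if

$$Pz_*=q\odot z_*\quad\text{for some } q\in\mathbb R^N.$$

For $\xi\in\mathbb R^N$ put

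$$K(\xi):=\|A_\perp(u\odot\xi)\|^2,\qquad Q(\xi):=\sum_j q_j\xi_j^2,\qquad \Xi:=\{\xi\in\mathbb R^N:\langle\xi,b\rangle=0\}.$$

In the notation of [1], $K$ and $Q$ are the quadratic forms of $K^\perp_{z_*}$ and $\operatorname{diag}(b^{-1}\odot K^\perp_{z_*}b)$. A strict inequality between forms *on* a subspace always refers to its nonzero vectors. Following [1], a local minimizer $z_*$ is called a **strictly local minimizer** if $K>Q$ on $\Xi$.

### 2.2. Fixed point conditions of RAAR

Throughout, $w$ is split into its primal and dual parts $z:=[w]_{\mathcal Z}$ and $\lambda:=w-z$. Substituting $A^*A=I-P$ in (2) gives

$$S(w)=z-\beta P(z-\lambda).\tag{3}$$

Fix a critical point $z_*$ and set

$$\beta':=\frac{\beta}{1-\beta},\qquad \lambda_*:=-\beta'Pz_*,\qquad r:=1-\beta'q,\qquad w_*:=z_*+\lambda_*=r\odot z_*.\tag{4}$$

Suppose $r>0$ componentwise. Then $[w_*]_{\mathcal Z}=z_*$. Since $\beta(1+\beta')=\beta'$, equation (3) gives $S(w_*)=w_*$.

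Multiplying $w$ by a complex unit multiplies $z$, $\lambda$ and $S(w)$ by the same unit. Hence

$$W:=\{\alpha w_*:|\alpha|=1\}$$

is a circle of fixed points.

### 2.3. The inequality at local saddles

For $d,e\in\mathbb C^N$ let

$$T(d,e):=\beta\|A_\perp d\|^2+(1-\beta)\|A_\perp e\|^2+\|Ae\|^2 .$$

Theorem 4.5 of [1] makes the following assertion about a strictly local minimizer $z_*$. There is $\beta\in(0,1)$ with

$$(1-\beta)K>2Q\quad\text{on }\Xi,\tag{5}$$

and for this $\beta$ there is $c_0>1$ such that all $w$ near $w_*$ satisfy

$$T(z-\alpha z_*,\lambda-\alpha\lambda_*)\ \ge\ 2c_0\,\langle\alpha z_*-z,\ \lambda-\alpha\lambda_*\rangle .\tag{6}$$

Here the global phase is

$$\alpha:=\arg\min_{|\alpha|=1}\|w-\alpha w_*\|.\tag{7}$$

We use a version of (5) adapted to (7). For $\kappa>0$, say that $\beta$ satisfies **condition $C(\kappa)$** if

$$r>0\quad\text{and}\quad(1-\beta)K>\kappa Q\ \text{ on }\ \Xi_\beta:=\{\xi\in\mathbb R^N:\langle\xi,r^2\odot b\rangle=0\}.\tag{8}$$

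Since $K\ge0$, condition $C(2)$ implies $C(1+\beta)$.

## 3. RAAR convergence analysis

### 3.1. Linearization

Assume $r>0$. Every $h\in\mathbb C^N$ can be written uniquely as $h=u\odot(\eta+i\,r\odot\xi)$ with $\eta,\xi\in\mathbb R^N$. Split $h=d+e$, where

$$d:=i\,u\odot\xi,\qquad e:=u\odot(\eta-i\beta'q\odot\xi).$$

The vectors $\xi,d,e$ are real-linear functions of $h$, and

$$\|A_\perp d\|^2=K(\xi),\qquad\langle d,e\rangle=-\beta'Q(\xi).\tag{9}$$

Let $H$ be the real hyperplane $\{h:\xi\in\Xi_\beta\}$.

**Proposition 3.1.** *For $w=w_*+h$ with $h$ small,*

$$z-z_*=d+O(\|h\|^2),\qquad\lambda-\lambda_*=e+O(\|h\|^2).\tag{10}$$

*If $\alpha=1$ in (7), then $h\in H$.*

*Proof.* The entry $w_j=u_j(r_jb_j+\eta_j+ir_j\xi_j)$ has argument $\arg u_j+\xi_j/b_j+O(\|h\|^2)$. Thus $z_j=u_j(b_j+i\xi_j)+O(\|h\|^2)$, which gives (10).

If $w_*$ is the point of $W$ nearest to $w$, then $h$ is orthogonal to the tangent vector $iw_*$. So $0=\langle h,iw_*\rangle=\langle\xi,r^2\odot b\rangle$. ∎

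### 3.2. Convergence of RAAR

**Proposition 3.2.** *Suppose $C(1+\beta)$ holds. Then there is $\gamma<1$ such that, for every $w_0$ close enough to $W$, the iterates $w_k=S^k(w_0)$ converge to some $w_\infty\in W$, and*

$$\|w_k-w_\infty\|\le\frac{2\gamma^k}{1-\gamma}\operatorname{dist}(w_0,W).$$

*Proof.* By (3) and (10), $S(w_*+h)=w_*+Jh+O(\|h\|^2)$, where $Jh:=d-\beta P(d-e)$. We have

$$\|Jh\|^2=\|Ad\|^2+\|(1-\beta)A_\perp d+\beta A_\perp e\|^2 .$$

Cauchy–Schwarz against the unit vector $(\sqrt{1-\beta^2},\beta)$ gives $((1-\beta)s+\beta t)^2\le\frac{1-\beta}{1+\beta}s^2+t^2$. Take $s=\|A_\perp d\|$ and $t=\|e\|$, and use (9):

$$\|Jh\|^2\le\|d\|^2+\|e\|^2-\frac{2\beta}{1+\beta}K(\xi)=\|h\|^2-\frac{2\beta'}{1+\beta}\Big((1-\beta)K(\xi)-(1+\beta)Q(\xi)\Big).\tag{11}$$

Let $h\in H$ be nonzero. If $\xi\neq0$, then (11) gives $\|Jh\|<\|h\|$. If $\xi=0$, the same holds because $Jh=\beta Ph$. By compactness of the unit sphere of $H$, we can choose $\gamma$ with $\|J|_H\|<\gamma<1$.

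Now let $w$ be close to $W$, with $\alpha$ as in (7). Proposition 3.1 applied to $\bar\alpha w$ yields

$$\|S(w)-\alpha w_*\|\le\gamma\|w-\alpha w_*\|=\gamma\operatorname{dist}(w,W).$$

By induction, $\operatorname{dist}(w_k,W)\le\gamma^k\operatorname{dist}(w_0,W)$ and $\|w_{k+1}-w_k\|\le2\gamma^k\operatorname{dist}(w_0,W)$. Summing the geometric series finishes the proof. ∎

The map $w\mapsto(z,\lambda)$ is smooth near $W$. So the primal-dual iterates also converge linearly, to $(z_*,\lambda_*)$ up to one global phase.

**Remark 3.3.** The cruder bound $((1-\beta)s+\beta t)^2\le(1-\beta)s^2+\beta t^2$, with $t=\|A_\perp e\|$, gives

$$\|Jh\|^2\le\|h\|^2-T(d,e)-2\langle d,e\rangle .$$

Since (3) is linear in $(z,\lambda)$, this also holds exactly with $S(w)-w_*$, $z-z_*$, $\lambda-\lambda_*$ in place of $Jh$, $d$, $e$. That is the descent estimate [1, Proposition 4.1]. The weights used in (11) are what replace the factor $2$ in (5) by $1+\beta$.

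### 3.3. Justification of (6)

**Proposition 3.4.** *In each of the following cases there is $c_0>1$ such that (6) holds for all $w$ near $w_*$.*

*(i) Condition $C(2)$ holds, and $\alpha$ is given by (7).*

*(ii) Condition (5) holds, $r>0$, and $\alpha$ instead minimizes $\|z-\alpha z_*\|$.*

*Proof.* Replace $w$ by $\bar\alpha w$. Then $\alpha=1$, and $h=w-w_*$ is still small. By (9),

$$T(d,e)+2\langle d,e\rangle\ \ge\ \beta'\Big((1-\beta)K(\xi)-2Q(\xi)\Big)+(1-\beta)\|e\|^2 .\tag{12}$$

(i) Here $h\in H$. The right side of (12) is positive on $H$: its first term is positive if $\xi\ne0$, and $e=h$ if $\xi=0$. By compactness there are $c_0>1$ and $\delta>0$ with

$$T(d,e)+2c_0\langle d,e\rangle\ge\delta\|h\|^2\qquad\text{for all }h\in H.$$

By (10), replacing $(d,e)$ with $(z-z_*,\lambda-\lambda_*)$ changes the left side by $O(\|h\|^3)$. This proves (6) for small $h$.

(ii) Here $0=\langle z-z_*,iz_*\rangle=\langle\xi,b\rangle+O(\|h\|^2)$. So $h$ differs by $O(\|h\|^2)$ from a vector $h'$ in the hyperplane $H':=\{h:\xi\in\Xi\}$. The expansions (10) remain valid with $d,e$ computed from $h'$, and the argument of (i) applies on $H'$. ∎

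It remains to choose $\beta$.

**Theorem 3.5.** *Let $z_*$ be a strictly local minimizer of (1).*

*(a) For every sufficiently small $\beta$, RAAR started near $W$ converges linearly to a point of $W$.*

*(b) Suppose some $\beta\in(0,1)$ satisfies (5). Then every sufficiently small $\beta$ satisfies (5), and for each such $\beta$ there are $c_0>1$ and $\epsilon>0$ such that (6) holds, with $\alpha$ as in (7), whenever $\|w-w_*\|^2<\epsilon$.*

*(c) If $A_\perp z_*=0$, then (5) and the conclusions of (a) and (b) hold for every $\beta\in(0,1)$.*

*Proof.* (a) As $\beta\to0$ we have $r\to1$, so eventually $r>0$. Suppose $C(1+\beta)$ fails along a sequence $\beta_m\to0$. Then there are unit vectors $\xi_m\in\Xi_{\beta_m}$ with $(1-\beta_m)K(\xi_m)\le(1+\beta_m)Q(\xi_m)$. A limit point is a unit vector $\xi\in\Xi$ with $K(\xi)\le Q(\xi)$, contrary to strictness. So Proposition 3.2 applies for all small $\beta$.

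(b) Since $K\ge0$, condition (5) persists as $\beta$ decreases, and it implies $K>2Q$ on $\Xi$. The limit argument of (a) now gives $C(2)$ for all small $\beta$. Apply Proposition 3.4(i).

(c) Here $q=0$, so $r=1$, $Q=0$ and $\Xi_\beta=\Xi$. Conditions (5), $C(2)$ and $C(1+\beta)$ all reduce to $K>0$ on $\Xi$, which is strictness. ∎

The hypothesis of (b) is itself part of the assertion in Section 2.3. Thus (b) proves that assertion at every $z_*$ where it is true.

**Remark 3.6** (coded diffraction patterns). Let $A^*$ be an isometric stack of at least two oversampled Fourier transforms with phase masks, one mask having independent, continuously distributed phases. Let the convex hull of the support of $x_0$ have dimension at least two, and let $z_*=A^*x_0=b\odot u$. By [3, Theorem 6.3], almost surely

$$\|\Im(\bar u\odot A^*v)\|<\|v\|\quad\text{for all } v\ne0 \text{ with }\langle v,ix_0\rangle=0.$$

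If $K(\xi)=0$ for some nonzero $\xi\in\Xi$, then $iu\odot\xi=A^*v$ for some $v$. This $v$ satisfies $\langle v,ix_0\rangle=\langle\xi,b\rangle=0$ and violates the inequality. So $z_*$ is a strictly local minimizer, and Theorem 3.5(c) applies.

## 4. Examples

The following examples show that the qualifications above are needed. In both, $N=2$, $n=1$, and $z_*=b$ is a global minimizer of (1) by the triangle inequality.

Write $G(d,e):=T(d,e)+2\langle d,e\rangle$. Since $T\ge0$, inequality (6) with $\alpha=1$ forces $G(z-z_*,\lambda-\lambda_*)\ge0$. Suppose $r>0$ and $G(d,e)<0$ for some $h\in H$. For small $s>0$, the point $w=w_*+sh$ has $\alpha=1$ in (7). By (10), it violates (6) for every $c_0\ge1$.

### 4.1. A minimizer with no suitable parameter

**Example 4.1.** Let $A=(1,7)/\sqrt{50}$, $A_\perp=(7,-1)/\sqrt{50}$ and $b=(1,1)$. Then $q=(0.84,-0.12)$. The line $\Xi$ is spanned by $(1,-1)$, where $K=1.28$ and $Q=0.72$. So $Q<K<2Q$ on $\Xi$. The minimizer is strict, but no $\beta$ satisfies (5).

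Inequality (6) also fails for every $\beta$. First suppose $r_1>0$, that is, $0.84\beta'<1$. Put $t=(r_1/r_2)^2\in(0,1)$, $\xi=(1,-t)\in\Xi_\beta$, $\eta=0$ and $v=q\odot\xi=(0.84,\,0.12t)$. Then

$$K(\xi)\le1.28,\qquad Q(\xi)\ge0.72,\qquad\|v\|^2\le0.72,\qquad\beta'\|Av\|^2=\frac{0.84^2\beta'(1+t)^2}{50}<0.07 .$$

Since $e=-i\beta'v$,

$$\frac{G(d,e)}{\beta'}=(1-\beta)K(\xi)+\beta\|A_\perp v\|^2+\beta'\|Av\|^2-2Q(\xi)<1.28+0.07-1.44<0 .$$

Now suppose $r_1\le0$. Take $w=w_*-(s,0)$ and let $s\downarrow0$. Then $\alpha=1$, $z-z_*=(-2,0)$ and $\lambda-\lambda_*\to(2,0)$. Hence $G(z-z_*,\lambda-\lambda_*)\to4-8<0$.

The proof in [1] takes the existence of $\beta$ from its Proposition 3.6, which lacks the factor $2$ in (5). By Theorem 3.5(a), RAAR still converges locally in this example for small $\beta$, although (6) cannot show it.

### 4.2. A parameter satisfying (5) with an unstable fixed point

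**Example 4.2.** Let $A=(1,1)/\sqrt2$, $A_\perp=(1,-1)/\sqrt2$, $b=(5,1)$ and $\beta=2/3$. Then $q=(2/5,-2)$, $r=(1/5,5)$ and $w_*=(1,5)$. The line $\Xi$ is spanned by $(1,-5)$, where $Q<0$. So the minimizer is strict and (5) holds.

Take $\xi=(125,-1)\in\Xi_\beta$ and $\eta=0$. Then $d=i(125,-1)$ and $e=-i(100,4)$, so

$$G(d,e)=12236-24992<0 .$$

Thus (6) fails with the phase (7). Moreover, $J$ acts on $i\mathbb R^2$ by the matrix

$$(I-2\beta P)\operatorname{diag}(r)^{-1}+\beta P=\begin{pmatrix}2&-1/5\\3&2/5\end{pmatrix},$$

whose eigenvalues are $1$ and $7/5$. The fixed point is linearly unstable.

The proof in [1] works on $\Xi$, whereas the phase (7) leads to $\Xi_\beta$. Proposition 3.4 removes the mismatch by changing either the hyperplane or the phase. This example satisfies case (ii), so only case (i) guarantees stability.

### 4.3. Conclusion and outlook

The local theory of RAAR at a minimizer rests on the two identities in (9). They give the inequality of [1] under $C(2)$, and linear convergence under the weaker condition $C(1+\beta)$. Every strictly local minimizer satisfies the weaker condition for small $\beta$. We do not claim that it is necessary, and we do not determine the exact range of $\beta$ for which a noisy minimizer attracts RAAR.
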